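# Dimension-free linear convergence for convex programming with linear constraints, under a conic condition and above the Gaussian phase transition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The step sizes of primal-dual hybrid gradient methods are limited by the norm of the constraint matrix. In compressive sensing, this makes the iteration count grow with the ambient dimension. We give two methods that avoid this for an arbitrary convex objective with unknown optimal value. Cost is measured in matrix-vector products.

The first is a prediction-correction method. Suppose the matrix has condition number $\kappa$ on the optimal sublevel set. Given a point of that set and an estimate of the smallest restricted singular value, the method reaches relative error $\varepsilon$ with $O(\kappa^2\log(\kappa/\varepsilon))$ products. For large $\kappa$, $\varepsilon\le1/\kappa$ and unrestricted dimension, this order is optimal among deterministic methods.

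The second method is for $m$ Gaussian measurements and solves subproblems with accumulated linear constraints exactly. If the statistical dimension is at most $(1-\Delta)m$ with $\Delta$ known, it needs $O(\Delta^{-1}\log(1/\varepsilon))$ products with high probability, provided this number is a small fraction of $\Delta^2m$. For $\varepsilon\le\Delta\le1/2$, this order is optimal over the class of convex problems, even for randomized methods.

**KEYWORDS:** prediction-correction method, oracle complexity, phase transition, compressive sensing

**MSC2010:** 90C25 90C60 94A12

## INTRODUCTION

Given a convex function $\theta:\mathbb R^n\to\mathbb R$, a closed convex set $\mathscr X\subseteq\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we study the problem

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathscr X\},\tag{1}$$

which is assumed to have a solution. Taking $\theta=\|\cdot\|_1$ and $\mathscr X=\mathbb R^n$ gives basis pursuit. With $\mathscr L(x,\lambda)=\theta(x)-\lambda^{\mathrm T}(Ax-b)$, the primal-dual hybrid gradient (PDHG) method [1] is

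$$x^{k+1}=\arg\min_{x\in\mathscr X}\Big\{\mathscr L(x,\lambda^k)+\frac r2\|x-x^k\|^2\Big\},\qquad \lambda^{k+1}=\lambda^k-\frac1s(Ax^{k+1}-b).\tag{2}$$

This scheme can be made convergent by a correction step [2]. Bing, Sui and Sun [3] argued that a correction direction which tends to zero slows the method down. They proposed another direction, proved convergence for $rs>\|A\|^2/4$, and tested it on Gaussian compressive sensing. They gave no rate, and two obstacles remain. When $\mathscr X=\mathbb R^n$, Lemma 1 of Ref. 3 makes their direction a linear function of the prediction error, so it vanishes after all. Moreover, the parameters are tied to $\|A\|$, as they are in the extrapolated method [4]. Ref. 5 is a recent attempt to relax this restriction. We ask how many products with $A$ and $A^{\mathrm T}$ are needed once both obstacles are removed.

For Gaussian $A$, recovery of a signal by (1) has a phase transition at $m=\delta$, where $\delta$ is the statistical dimension of the descent cone [6, 7]. Write $\delta=(1-\Delta)m$. The closest results known to us are the following.

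- Oymak, Recht and Soltanolkotabi [8] analyse projected gradient descent with the optimal value known. Their rate is dimension-free when $m$ exceeds a sufficiently large constant multiple of $\delta$. Closer to the transition, their bound is $O((n/m)\Delta^{-2}\log(1/\varepsilon))$.
- Restarted methods [9–11] converge linearly under sharpness conditions. Their bounds are proportional to $\|A\|$, which introduces a factor $\sqrt{n/m}$.
- Approximate message passing with a tuned threshold [12] contracts quickly up to the transition. The analyses we know take proportional limits with a fixed number of iterations [13] or treat particular objectives [14].

We determine the order of the complexity in two models. For a general matrix with conic condition number $\kappa$, Theorem 1 gives the bound $O(\kappa^2\log(\kappa/\varepsilon))$, and Theorem 3 shows that no deterministic method can accelerate it in unrestricted dimension. For a Gaussian matrix, $\kappa=O(1/\Delta)$, yet acceleration is possible. Theorem 2 gives $O(\Delta^{-1}\log(1/\varepsilon))$ for every convex objective and every $n\ge m$, over a horizon of $\Delta^2m/1600$ iterations. Theorem 4 shows that this order is already needed when the signal lies in a known subspace of dimension $\delta$. Each method has one parameter, which Remark 3 removes at a logarithmic cost.

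Several ingredients come from earlier work. Minimizing $\theta$ over a relaxation built from residuals is the constraint aggregation principle [15]. Enclosing balls are used in geometric descent [16], and a long step followed by averaging appears in Ref. 17. Our second method combines the orthogonal residuals of Craig's method [18] with a ball-proximal step [19]. Its analysis uses Gaussian conditioning [20] and bidiagonalization [21]. Theorem 3 uses a resisting oracle in the manner of Nemirovski [22]. Theorem 4 is a finite-sample relative of the asymptotic bounds in Ref. 23 and uses rotation invariance as in Ref. 24.

## PRELIMINARIES

In this section we state the two models and collect standard Gaussian estimates. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Let $\mathscr X^*$ and $\theta^*$ be the solution set and optimal value of (1), and set

$$d(x)=\operatorname{dist}(x,\mathscr X^*),\qquad \mathscr C=\{x\in\mathscr X\mid\theta(x)\le\theta^*\}.$$

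**(A₁)** There are constants $0<\sigma_-\le\sigma_+$ such that

$$\sigma_-d(x)\le\|Ax-b\|\le\sigma_+d(x),\quad\forall x\in\mathscr C.$$

We call $\kappa=\sigma_+/\sigma_-$ the conic condition number. If the solution is unique, the best constants are the extreme values of $\|Ah\|$ over unit vectors in the descent cone. Thus $\sigma_+$ can be far smaller than $\|A\|$.

A matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. The statistical dimension of a closed convex cone $\mathscr K$ is $\delta=\mathbb E\|P_{\mathscr K}g\|^2$, where $g\sim N(0,I_n)$ and $P_{\mathscr K}$ is the orthogonal projection.

**(A₂)** A signal $x^\natural\in\mathscr X$ is fixed, $A$ is standard Gaussian with $m\le n$, and $b=Ax^\natural$. The closed cone $\mathscr K$ generated by $\{x-x^\natural\mid x\in\mathscr X,\ \theta(x)\le\theta(x^\natural)\}$ satisfies $\delta\le(1-\Delta)m$, where $0<\Delta\le1$.

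Throughout we write

$$\tau=\Delta\sqrt m/40,\qquad p_0=e^{-\tau^2/2}.$$

**Lemma 1** *Each of the following one-sided bounds holds with probability at least $1-p_0$.*

*(i) For a standard Gaussian $p\times n$ matrix $G$, simultaneously for all unit $h\in\mathscr K$,*
$$\sqrt{p-1}-\sqrt\delta-\tau\le\|Gh\|\le\sqrt p+\sqrt\delta+\tau.$$

*(ii) A standard Gaussian $p\times l$ matrix with $l\le p$ has smallest singular value at least $\sqrt p-\sqrt l-\tau$.*

*(iii) A chi variable with $p$ degrees of freedom is at least $\sqrt{p-1}-\tau$ and at most $\sqrt p+\tau$.*

*(iv) The upper triangular part $Z$ of a standard Gaussian $l\times l$ matrix satisfies $\|Z\|\le2\sqrt l+\tau$.*

Parts (i)–(iii) are classical [25, 26]. In (iv), Jensen's inequality bounds $\mathbb E\|Z\|$ by the mean norm of the full matrix, which is at most $2\sqrt l$. Gaussian concentration then gives the claim.

By (i) and $\sqrt{1-\Delta}\le1-\Delta/2$, under (A₂) we have, with probability at least $1-2p_0$, that $\mathscr X^*=\{x^\natural\}$ and (A₁) holds with

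$$\sigma_-=\tfrac25\Delta\sqrt m,\qquad\sigma_+=2\sqrt m,\qquad\kappa=5/\Delta.\tag{3}$$

Here we may use $\sqrt{m-1}\ge\sqrt m-\tau$, because the assertion is empty for $\tau<1$.

## THE PREDICTION-CORRECTION METHOD AND ITS LINEAR CONVERGENCE

The prediction step minimizes $\theta$ over a ball that contains a solution. The predictor therefore lies in $\mathscr C$, although $\theta^*$ is unknown. The correction step reduces the residual without leaving $\mathscr C$. We allow noisy data $\bar b$ with $\|\bar b-b\|\le\nu$.

**Algorithm 1**

*Step 1: Initialization.* Choose $\sigma>0$, a tolerance $\varepsilon_0\ge0$ and $x^0\in\mathscr C$. Any minimizer of $\theta$ on $\mathscr X$ will do, such as $x^0=0$ for a norm on $\mathbb R^n$. Set $k=0$.

*Step 2: Stopping condition.* Set $e^k=Ax^k-\bar b$. Stop if $\|e^k\|\le\varepsilon_0$.

*Step 3: Prediction step.* Set

$$y^k=x^k-\frac{A^{\mathrm T}e^k}{\sigma^2},\qquad R_k^2=\frac{\|A^{\mathrm T}e^k\|^2}{\sigma^4}-\frac{\|e^k\|^2}{\sigma^2}.$$

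For any radius $R$ with $R_k^2\le R^2\le R_k^2+\|e^k\|^2/(2\sigma^2)$, compute

$$\tilde x^k\in\arg\min\{\theta(x)\mid x\in\mathscr X,\ \|x-y^k\|\le R\}.\tag{4}$$

*Step 4: Correction step.* With $\varphi_k=(e^k)^{\mathrm T}A(x^k-\tilde x^k)$, set

$$x^{k+1}=x^k-\alpha_k(x^k-\tilde x^k),\qquad\alpha_k=\min\Big\{1,\frac{\varphi_k}{\|A(x^k-\tilde x^k)\|^2}\Big\}.$$

Increase $k$ and return to Step 2.

An iteration uses one product with $A$ and one with $A^{\mathrm T}$. The next lemma shows that it is well defined.

**Lemma 2** *Assume (A₁), $\sigma\le\sigma_-/2$, $x^k\in\mathscr C$ and $\|e^k\|>4\nu$. Then $R_k^2>0$, problem (4) is solvable, $\tilde x^k\in\mathscr C$, and*

$$\varphi_k\ge\tfrac12\sigma^2\|x^k-\tilde x^k\|^2+\tfrac14\|e^k\|^2.\tag{5}$$

*Proof*: Expanding the square gives, for every $x$,

$$\sigma^2(\|x-y^k\|^2-R_k^2)=\sigma^2\|x-x^k\|^2+2(e^k)^{\mathrm T}A(x-x^k)+\|e^k\|^2.\tag{6}$$

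By (A₁),

$$\sigma d(x^k)\le\tfrac12\|Ax^k-b\|\le\tfrac58\|e^k\|.\tag{7}$$

Let $x^*$ be the solution nearest to $x^k$. Since $A(x^*-x^k)=b-\bar b-e^k$, the right-hand side of (6) at $x^*$ is at most $(\frac{25}{64}+\frac12-1)\|e^k\|^2<0$. Hence $R_k^2>0$ and $x^*$ belongs to the compact feasible set of (4). It follows that $\theta(\tilde x^k)\le\theta^*$. At $x=\tilde x^k$, the left-hand side of (6) is at most $\|e^k\|^2/2$, which gives (5). □

**Theorem 1** *Assume (A₁), $0<\sigma\le\sigma_-/2$ and $\varepsilon_0\ge4\nu$. All iterates of Algorithm 1 lie in $\mathscr C$, and until termination*

$$\|e^{k+1}\|^2\le\Big(1-\frac{\sigma^2}{36\sigma_+^2}\Big)\|e^k\|^2.\tag{8}$$

*At termination, $d(x^k)\le(\varepsilon_0+\nu)/\sigma_-$. If $\nu=0$, then*

$$d(x^k)\le\kappa\exp\Big(-\frac{k\sigma^2}{72\sigma_+^2}\Big)d(x^0).\tag{9}$$

*Proof*: Lemma 2, convexity of $\mathscr C$ and $0<\alpha_k\le1$ show inductively that $x^k,\tilde x^k\in\mathscr C$. Apply (A₁) at both points and use (7):

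$$\|A(x^k-\tilde x^k)\|\le\sigma_+\big(2d(x^k)+\|x^k-\tilde x^k\|\big)\le\frac{\sigma_+}{\sigma}\Big(\frac54\|e^k\|+\sigma\|x^k-\tilde x^k\|\Big).$$

By the Cauchy–Schwarz inequality and (5), the square of the last bracket is at most $(\frac{25}4+2)\varphi_k\le9\varphi_k$. Thus $\alpha_k\ge\sigma^2/(9\sigma_+^2)$. Furthermore,

$$\|e^{k+1}\|^2=\|e^k\|^2-2\alpha_k\varphi_k+\alpha_k^2\|A(x^k-\tilde x^k)\|^2\le\|e^k\|^2-\alpha_k\varphi_k.$$

Since $\varphi_k\ge\|e^k\|^2/4$, we obtain (8). The other assertions follow from (A₁). □

With exact data and $\sigma$ a fixed fraction of $\sigma_-$, relative error $\varepsilon$ therefore takes $O(\kappa^2\log(\kappa/\varepsilon))$ iterations.

**Remark 1** For a norm on $\mathscr X=\mathbb R^n$, Step 3 needs only the usual proximal operator. Suppose $c_1\|x\|\le\theta(x)\le c_2\|x\|$. If $\|y^k\|\le R_k$, take $\tilde x^k=0$. Otherwise set

$$p(t)=\operatorname{prox}_{t\theta}(y^k),\qquad\psi(t)=\|p(t)-y^k\|.$$

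The point $p(t)$ solves (4) with $R=\psi(t)$. Since $y^k-p(t)\in t\,\partial\theta(p(t))$, we have $\psi(R_k/c_2)\le R_k\le\psi(R_k/c_1)$. Also, $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing [27]. The permitted radii include the interval from $R_k$ to $R_k(1+\sigma^2/(2\|A\|^2))^{1/2}$. Bisection on $\log t$ thus finds a predictor with $O(\log(\|A\|/\sigma)+\log\log(3c_2/c_1))$ proximal evaluations and no further matrix products.

**Remark 2** The predictor $p(t)$ solves the first subproblem of (2) with $r=1/t$, $s=\sigma^2t$ and $\lambda^k=-e^k/s$. So $rs=\sigma^2$ is tied to the smallest conic singular value instead of $\|A\|$. Moreover,

$$\|A^{\mathrm T}\lambda^k\|\ge R_k/t\ge c_1.$$

The direction driving the prediction stays away from zero however small the residual becomes. This realizes the non-vanishing principle advocated in Ref. 3.

## AN ACCELERATED METHOD FOR GAUSSIAN MATRICES

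By (3), Algorithm 1 needs $O(\Delta^{-2}\log(1/(\Delta\varepsilon)))$ iterations under (A₂). We now reduce the power of $1/\Delta$ by retaining all residuals. The data in this section are exact.

**Algorithm 2**

*Step 1: Initialization.* Choose $\mu>0$ and a point $x^0$ that does not depend on $A$. Set $D_0=2\|Ax^0-b\|/\sqrt m$ and $k=0$.

*Step 2: Stopping condition.* Set $e^k=Ax^k-b$. If $e^k=0$, stop and let all later iterates equal $x^k$.

*Step 3: Relaxation.* Set $D_{k+1}=D_k/\sqrt{1+\mu}$, $\eta_k=\sqrt\mu\,D_{k+1}$, and

$$\mathscr X_k=\{x\in\mathscr X\mid(e^i)^{\mathrm T}(Ax-b)=0,\ 0\le i\le k\}.$$

*Step 4: Update.* If $\operatorname{dist}(x^k,\mathscr X_k)\ge\eta_k$, set $x^{k+1}=P_{\mathscr X_k}(x^k)$. Otherwise let $x^{k+1}$ minimize $\theta$ over $\{x\in\mathscr X_k\mid\|x-x^k\|\le\eta_k\}$, taking the minimizer nearest to $x^k$. Increase $k$ and return to Step 2.

The $i$th constraint equals $(A^{\mathrm T}e^i)^{\mathrm T}(x-x^i)+\|e^i\|^2=0$. Hence an iteration again uses two matrix products, and it depends on $A$ and $b$ only through the vectors $e^i$ and $A^{\mathrm T}e^i$. We assume that Step 4 is solved exactly, and we do not count its cost.

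To describe what adaptive products reveal, consider steps $i=1,\dots,M$, where $M\le\min\{m,n\}$, of two kinds.

- A *right step* chooses a unit vector $v_i$ orthogonal to the earlier $v_j$ and observes $Av_i$. The component of $Av_i$ orthogonal to the earlier $u_j$ is written as $\beta_iu_i$, with $\beta_i\ge0$ and $\|u_i\|=1$. The step then observes $A^{\mathrm T}u_i$.
- A *left step* chooses a unit vector $u_i$ orthogonal to the earlier $u_j$, observes $A^{\mathrm T}u_i$, and sets $v_i=0$ and $\beta_i=0$.

All choices may depend on earlier observations and on external random variables independent of $A$. Let $U$ and $V$ have columns $u_i$ and $v_i$, and let $B=\operatorname{diag}(\beta_i)$.

**Lemma 3** *If $A$ is standard Gaussian, then on an enlarged probability space*

$$A^{\mathrm T}U=V(B-Z)+G.\tag{10}$$

*Here $Z$ is distributed as in Lemma 1(iv), and $G$ is a standard Gaussian $n\times M$ matrix independent of the external variables. In a right step, $\beta_i$ is conditionally a chi variable with $m-i+1$ degrees of freedom.*

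*Proof*: Let $\Pi_i$ and $\Pi_i'$ project onto the orthogonal complements of $u_1,\dots,u_i$ and $v_1,\dots,v_i$. We claim that, conditionally on the first $i$ steps and the external variables, $\Pi_iA\Pi_i'$ is a standard Gaussian map between these complements.

Indeed, in suitable orthonormal bases, a right step first reveals one column of the current Gaussian block. This gives the law of $\beta_i$. Either kind of step then reveals one row of the remaining block, in a direction independent of that block. Rotation invariance proves the claim by induction. It also shows that $\Pi_i'A^{\mathrm T}u_i$ is conditionally standard Gaussian in the range of $\Pi_i'$.

Introduce fresh independent $N(0,1)$ variables $z_{ji}$ for $j\le i$, and set

$$g_i=\Pi_i'A^{\mathrm T}u_i+\sum_{j\le i}z_{ji}v_j.$$

Conditionally on the past, $g_i\sim N(0,I_n)$. Hence the $g_i$ are independent of each other and of the external variables. Finally, $Av_j\in\operatorname{span}\{u_1,\dots,u_j\}$, so $u_i^{\mathrm T}Av_j=0$ for $j<i$, while $u_i^{\mathrm T}Av_i=\beta_i$. Therefore $A^{\mathrm T}u_i=\beta_iv_i+\Pi_i'A^{\mathrm T}u_i$, which is column $i$ of (10). □

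The next lemma is the source of the acceleration. It shows that a descent direction satisfying the retained constraints makes an angle of order at least $\sqrt\Delta$ with the span of all previous errors. Write $h^k=x^k-x^\natural$.

**Lemma 4** *Assume (A₂) and $1\le N\le\tau^2$. With probability at least $1-(N+3)p_0$, Algorithm 2 satisfies $\|h^0\|\le D_0\le3\|h^0\|$, and the following holds for every $k<N$. If $e^k=0$, then $h^k=0$. Otherwise*

$$\operatorname{dist}^2\big(h,\operatorname{span}\{h^0,\dots,h^k\}\big)\ge\frac\Delta2\|h\|^2\tag{11}$$

*for all $h\in\mathscr K$ with $(e^i)^{\mathrm T}Ah=0$ for $0\le i\le k$.*

*Proof*: Make $N$ right steps, choosing $v_{k+1}$ so that $h^k\in\operatorname{span}\{v_1,\dots,v_{k+1}\}$. Then $e^k=Ah^k\in\operatorname{span}\{u_1,\dots,u_{k+1}\}$. The first $k+1$ steps therefore determine $e^k$, $A^{\mathrm T}e^k$ and $x^{k+1}$, so these choices are permitted in Lemma 3.

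By Lemma 1 and a union bound, with the stated probability,

$$\min_i\beta_i\ge\sqrt m-2\tau,\qquad\beta_1\le\sqrt m+\tau,\qquad\|Z\|\le3\tau,$$

and $\|G^{\mathrm T}h\|\le(\sqrt\delta+2\tau)\|h\|$ for all $h\in\mathscr K$.

The bounds on $D_0$ follow from $\|e^0\|=\beta_1\|h^0\|$. The matrix $U^{\mathrm T}AV$ is triangular with positive diagonal, so $e^k=0$ forces $h^k=0$.

Suppose $e^k\ne0$. By construction, $e^0,\dots,e^k$ are nonzero and mutually orthogonal. They therefore span the same space as $u_1,\dots,u_{k+1}$. Let $U',V',G'$ consist of the first $k+1$ columns of $U,V,G$, and let $E$ be the corresponding leading block of $B-Z$. For $h$ as in the statement, $U'^{\mathrm T}Ah=0$. Since $B-Z$ is upper triangular, (10) gives

$$E^{\mathrm T}V'^{\mathrm T}h=-G'^{\mathrm T}h.$$

Consequently,

$$\|V'^{\mathrm T}h\|\le\frac{\sqrt\delta+2\tau}{\sqrt m-5\tau}\|h\|\le\frac{1-9\Delta/20}{1-\Delta/8}\|h\|\le\Big(1-\frac{13\Delta}{40}\Big)\|h\|.$$

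The square of the last factor is at most $1-\Delta/2$. As the range of $V'$ contains $h^0,\dots,h^k$, this proves (11). □

**Theorem 2** *Assume (A₂), $0<\mu\le\Delta/2$ and $1\le N\le\Delta^2m/1600$. With probability at least $1-(N+3)e^{-\Delta^2m/3200}$, Algorithm 2 satisfies*

$$\|x^k-x^\natural\|\le D_k\le3(1+\mu)^{-k/2}\|x^0-x^\natural\|,\qquad0\le k\le N.$$

*Proof*: Work on the event of Lemma 4. We prove $\|h^k\|\le D_k$ by induction. We may assume $e^k\ne0$. Note that $x^\natural\in\mathscr X_k$ and $D_k^2-\eta_k^2=D_{k+1}^2$.

If Step 4 takes the projection, its length is at least $\eta_k$. The projection inequality gives

$$\|h^{k+1}\|^2\le\|h^k\|^2-\eta_k^2\le D_{k+1}^2.\tag{12}$$

Next, suppose that Step 4 minimizes over the ball and $\theta(x^{k+1})>\theta(x^\natural)$. Every point $x^{k+1}+t(x^\natural-x^{k+1})$ with $0<t\le1$ lies in $\mathscr X_k$ and has a smaller objective value. It must therefore lie outside the ball. Letting $t\downarrow0$, we find

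$$\|x^{k+1}-x^k\|=\eta_k,\qquad(x^{k+1}-x^k)^{\mathrm T}(x^\natural-x^{k+1})\ge0.$$

These relations again imply (12).

In the remaining case, $\|x^{k+1}-x^k\|\le\eta_k$ and $\theta(x^{k+1})\le\theta(x^\natural)$. Then $h^{k+1}\in\mathscr K$, and (11) applies to it. Hence

$$\mu\|h^{k+1}\|^2\le\|h^{k+1}-h^k\|^2\le\eta_k^2=\mu D_{k+1}^2.\qquad\square$$

Taking $\mu=\Delta/2$ gives the bound $O(\Delta^{-1}\log(1/\varepsilon))$ within the stated horizon. Neither the rate nor the probability involves $n$.

**Remark 3** The parameters can be removed by Lepskii's selection rule [28]. Given a budget $N$, run copy $j\le\sqrt N$ for $\lfloor N/j^2\rfloor$ iterations, which totals at most $2N$ iterations. Attach a ball to the last iterate of each copy as follows.

- For Algorithm 1, with exact data and a unique solution, use $\varepsilon_0=0$, $\sigma=2^{-j}\sigma_0$ and radius $\|e^k\|/(2\sigma)$. Here $\sigma_0=\|A^{\mathrm T}e^0\|/\|e^0\|$. It lies in $[\sigma_-,\|A\|]$ because $\|e^0\|^2\le\|A^{\mathrm T}e^0\|d(x^0)$. Discard any copy whose subproblem is infeasible or undefined.
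- For Algorithm 2, use $\mu=2^{-j}$ and radius $D_k$. We keep $N\le\tau^2$ and multiply the failure probability by $\sqrt N$.

Among the copies whose ball meets every ball of larger index, select the one with the smallest radius. Let $j^*$ be the first index with an admissible parameter, and suppose $N\ge(j^*)^2$. All balls of index at least $j^*$ contain the solution. So the selected ball is no larger than ball $j^*$ and meets it. Its centre has error at most three times the radius of ball $j^*$.

The iteration bounds grow by a factor $O((j^*)^2)$. In the two cases, $j^*\le2+\log_2(\|A\|/\sigma_-)$ and $j^*\le2+\log_2(1/\Delta)$, respectively.

## LOWER BOUNDS

In this section a *method* knows $\theta$, $\mathscr X$, $b$ and the constants of the model, and may compute without restriction. It learns about $A$ only through products $Ax$ and $A^{\mathrm T}\lambda$. We first show that (A₁) alone does not permit deterministic acceleration.

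**Theorem 3** *Let $\kappa\ge72$ and $T\ge1$. There are dimensions $m,n$, a polyhedral norm $\theta$ on $\mathscr X=\mathbb R^n$, and a vector $b$ with the following property. For every deterministic method making $T$ products, there is a matrix $A$ for which (1) has a unique solution $x^*$, (A₁) holds with $\sigma_-=6/\kappa$ and $\sigma_+=6$, and the output $\hat x$ satisfies*

$$\|\hat x-x^*\|\ge\tfrac12\big(1-2592/\kappa^2\big)^T\|x^*\|.$$

*Proof*: Set $\Gamma=\kappa/36$, $q=1-2/\Gamma^2$ and $\eta=(1-q)/2$.

*The norm.* Take a complete $M$-ary tree of depth $T+1$, where $M\ge T(1+\eta)/\eta$, and let $\Omega$ be its set of leaves. Assign orthonormal vectors $f_w$ to its nodes. Choose $c_1,\dots,c_{T+1}>0$ so that $\sum_{i\ge t}c_i^2=q^{2(t-1)}$. For a leaf $\omega$, let $\omega|t$ be its ancestor at depth $t$, and set

$$a_\omega=f_{\rm root}+\sum_{t=1}^{T+1}c_tf_{\omega|t}.$$

These vectors are linearly independent and have norm $\sqrt2$. Identify their span isometrically with $\mathbb R^n$. Write $x(p)=\sum_\omega p_\omega a_\omega$ and define $\theta(x(p))=\|p\|_1$.

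*The matrices.* Let $m=2T+2$ and let $b=u_0$ be a fixed unit vector. A path from the root gives nested leaf sets $\Omega=\Omega_0\supset\dots\supset\Omega_{T+1}=\{\omega^*\}$. We use matrices of the form

$$Ax(p)=(\mathbf 1^{\mathrm T}p)u_0+\sum_{t=1}^{T+1}q^{t-1}(\phi_t^{\mathrm T}p)u_t,\tag{13}$$

where $u_0,\dots,u_{T+1}$ are orthonormal and

$$\phi_t=0\text{ on }\Omega_t,\qquad\phi_t=1\text{ on }\Omega_{t-1}\setminus\Omega_t,\qquad|\phi_t|\le\eta\text{ elsewhere}.\tag{14}$$

The point $x^*=a_{\omega^*}$ is feasible. Every feasible point has $\mathbf 1^{\mathrm T}p=1$, so $\theta^*=1$.

*Verification of (A₁).* First let $p'$ be a probability vector, and set $h'=x(p')-x^*$ and $\xi_t=q^{t-1}p'(\Omega_{t-1}\setminus\Omega_t)\ge0$. The coefficient of $u_t$ in $Ah'$ differs from $\xi_t$ by at most $\eta\sum_{i<t}q^{t-i}\xi_i$. Young's convolution inequality gives

$$\tfrac12\|\xi\|\le\|Ah'\|\le\tfrac32\|\xi\|.\tag{15}$$

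In particular, $\|Aa_\omega-u_0\|\le3/2$ for every leaf.

The coordinates of $h'$ along the path to $\omega^*$ have sum of squares

$$\sum_tc_t^2\big(1-p'(\Omega_t)\big)^2=\sum_{i,j}q^{|i-j|}\xi_i\xi_j,$$

which lies between $\|\xi\|^2$ and $\frac{1+q}{1-q}\|\xi\|^2$. Off the path, the leaves in $\Omega_{t-1}\setminus\Omega_t$ contribute a vector of norm at most $\xi_t$. These contributions have disjoint supports for different $t$. Thus

$$\|\xi\|\le\|h'\|\le\Gamma\|\xi\|.\tag{16}$$

Now let $\|p\|_1\le1$ and $h=x(p)-x^*$. Form a probability vector $p'$ by taking the positive part of $p$ and adding the missing mass at $\omega^*$. Then $p'-p\ge0$ has total mass $\rho=1-\mathbf 1^{\mathrm T}p$. Both the root coordinate of $h$ and the $u_0$ coordinate of $Ah$ equal $-\rho$. The remaining parts differ from $h'$ and $Ah'$ by at most $\rho$ and $3\rho/2$, respectively. With $S=\|\xi\|+\rho$, (15) and (16) yield

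$$\max\{\rho,\|\xi\|-\rho\}\le\|h\|\le\Gamma S,\qquad\max\{\rho,\tfrac12\|\xi\|-\tfrac32\rho\}\le\|Ah\|\le2S.$$

Hence $S\le3\|h\|$ and $S\le6\|Ah\|$, so $\|h\|/(6\Gamma)\le\|Ah\|\le6\|h\|$. This proves uniqueness and (A₁).

*The oracle.* Allow the method to submit both a vector $x(p_t)$ and a vector $\lambda_t$ in round $t\le T$. Put $P_t=\operatorname{span}\{p_1,\dots,p_t\}$ and $P_0=\{0\}$. We choose a child $\Omega_t$ of $\Omega_{t-1}$ such that

$$\|p|_{\Omega_t}\|_1\le\eta\|p|_{\Omega\setminus\Omega_t}\|_1,\quad\forall p\in P_t.\tag{17}$$

To see that one exists, take an Auerbach basis $\pi_1,\dots,\pi_l$ of $(P_t,\|\cdot\|_1)$. This is a basis whose vectors and coordinate functionals all have norm one. Then $|p|\le\|p\|_1\sum_i|\pi_i|$ entrywise. Some child has mass at most $T/M\le\eta/(1+\eta)$ under $\sum_i|\pi_i|$, and that child satisfies (17).

Next we choose $\phi_t\perp P_{t-1}$ satisfying (14). By (17) for $t-1$, the functional

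$$p|_{\Omega\setminus\Omega_{t-1}}\longmapsto-\sum_{\omega\in\Omega_{t-1}\setminus\Omega_t}p_\omega,\qquad p\in P_{t-1},$$

is well defined and has norm at most $\eta$ with respect to $\ell_1$. A Hahn–Banach extension supplies the entries of $\phi_t$ outside $\Omega_{t-1}$.

Choose $u_t$ orthogonal to $u_0,\dots,u_{t-1},\lambda_1,\dots,\lambda_t$, and answer using the terms of (13) with index at most $t$. Later terms change neither answer.

After the method outputs $\hat x$, we choose $\omega^*\in\Omega_T$. The vectors $a_\omega$ of two distinct leaves of $\Omega_T$ are $\sqrt2q^T$ apart. We can therefore arrange $\|\hat x-a_{\omega^*}\|\ge q^T/\sqrt2=\frac12q^T\|x^*\|$. Finally, construct $\phi_{T+1}$ and $u_{T+1}$ as above. □

Relative error $\varepsilon$ thus requires at least $\kappa^2\ln(1/(2\varepsilon))/5184$ products. For $\varepsilon\le1/\kappa$, this matches Theorem 1 up to a constant. The dimension of the hard instance is at least exponential in $T$.

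We now turn to the Gaussian model, where the hard case is a known subspace.

**Theorem 4** *Let $\theta=0$ and let $\mathscr X$ be a subspace of dimension $\delta=(1-\Delta)m$, where $0<\Delta\le1/2$. Let $A$ be standard Gaussian, let $x^\natural\sim N(0,I/\delta)$ in $\mathscr X$ independently, and set $b=Ax^\natural$. If $3T+4\le\tau^2$, then the output of every randomized method making $T$ products satisfies*

$$\|\hat x-x^\natural\|\ge\sqrt\Delta\,e^{-\Delta(T+2)}$$

*with probability at least $1-(T+3)p_0$.*

*Proof*: We may reveal $A$ on $\mathscr X^\perp$ and project the output onto $\mathscr X$. So assume $n=\delta$. Allow the method to compute $A^{\mathrm T}\lambda_k$ and then $Ax_k$ in round $k$, and regard its output as $x_{T+1}$.

*Reduction by symmetry.* For a uniformly random orthogonal matrix $Q$, the pair $(AQ,Q^{\mathrm T}x^\natural)$ has the same law as $(A,x^\natural)$. Run the method on this rotated instance and map its points back by $Q$. This preserves the law of the error.

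Generate $Q$ only as it is needed. On the orthogonal complement of the vectors already used, its conditional law is again uniform. So when $Q$ is applied to a new direction in round $k$, we may generate the image from a fresh vector $\zeta_k\sim N(0,I_n)$, by orthogonalizing it against the previous images and normalizing. Those images lie in the span of the earlier points $x_j$ and the vectors $A^{\mathrm T}\lambda_j$. We may thus assume

$$x_k\in\operatorname{span}\{A^{\mathrm T}\lambda_j,\ \zeta_j\mid j\le k\},\tag{18}$$

where the $\zeta_j$ are independent of $(A,x^\natural)$.

*Gaussian estimates.* Apply Lemma 3 with $2T+2$ steps. Step 1 is a right step along $x^\natural$. Step $2k$ is a left step that brings $\lambda_k$ into the span of the $u_i$. Step $2k+1$ is a right step that brings $x_k$ into the span of the $v_i$, or an arbitrary left step if $x_k$ is already in that span. The matrix

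$$\Xi=[\sqrt n\,x^\natural,\ G,\ \zeta_1,\dots,\zeta_{T+1}]$$

is standard Gaussian with $3T+4$ columns. By Lemma 1, with the stated probability its smallest singular value is at least $\ell=\sqrt n-2\tau$, and $\|B-Z\|\le L=\sqrt m+4\tau$.

*The recurrence.* Put $\mathscr V_k=\operatorname{span}\{x_1,\dots,x_k\}$ and $d_k=\operatorname{dist}(x^\natural,\mathscr V_k)$, so that $d_0^{-2}\le n/\ell^2$. Suppose $d_{k-1}>0$. The vectors $v_1,\dots,v_{2k}$ span $\mathscr V_{k-1}+\mathbb Rx^\natural$. By (10), there are unique numbers $\gamma_i$, independent of $k$, with

$$A^{\mathrm T}u_i\in\gamma_ix^\natural+g_i+\mathscr V_{k-1},\qquad i\le2k.\tag{19}$$

For $c\in\mathbb R^{2k}$, padded with zeros, we have $|\gamma^{\mathrm T}c|\,d_{k-1}\le\|V(B-Z)c\|\le L\|c\|$. Hence $\gamma=(\gamma_1,\dots,\gamma_{2k})$ has norm at most $L/d_{k-1}$.

Induction using (18) and (19) gives

$$\mathscr V_k\subseteq\operatorname{span}\{\gamma_ix^\natural+g_i\ (i\le2k),\ \zeta_j\ (j\le k)\}.$$

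The singular value bound for $\Xi$ and the Cauchy–Schwarz inequality now yield

$$d_k^2\ge\ell^2\min_c\Big\{\frac{(1-\gamma^{\mathrm T}c)^2}{n}+\|c\|^2\Big\}\ge\frac{\ell^2}{n+L^2d_{k-1}^{-2}}>0.$$

For $\Delta\le1/2$ we have $n/\ell^2\le2$ and $L/\ell\le(1+0.1\Delta)/(1-0.65\Delta)\le e^\Delta$. Therefore $d_k^{-2}\le2+e^{2\Delta}d_{k-1}^{-2}$, and

$$d_{T+1}^{-2}\le2\sum_{i=0}^{T+1}e^{2\Delta i}\le\frac{e^{2\Delta(T+2)}}{\Delta}.$$

Since $\hat x\in\mathscr V_{T+1}$, the proof is complete. □

Here $\mathbb E\|x^\natural\|^2=1$. Within the stated horizon, error $\varepsilon\le\Delta$ requires at least $(2\Delta)^{-1}\ln(1/\varepsilon)-2$ products. Theorem 2 is thus optimal in order over the class of convex problems, although a particular objective may be easier.

## APPLICATION TO COMPRESSIVE SENSING

We illustrate the results with two analytic examples. No numerical experiments are reported.

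**Example 1** For basis pursuit, the predictor of Algorithm 1 is zero if $\|y^k\|\le R_k$. Otherwise it is

$$\tilde x^k=\operatorname{sgn}(y^k)\max\{|y^k|-t,0\},\qquad\text{where }\sum_i\min\{(y_i^k)^2,t^2\}=R_k^2.$$

The threshold $t$ is found exactly by sorting. Under (A₂), take $x^0=0$ and $\sigma=\Delta\sqrt m/5$. By (3) and (9), with probability at least $1-2p_0$, every relative accuracy $\varepsilon\le1/2$ is reached in

$$O\big((mn+n\log n)\,\Delta^{-2}\log(1/(\Delta\varepsilon))\big)$$

operations. The descent cone dep ends only on the support and signs of the signal. The bound therefore holds simultaneously for all magnitudes of its nonzero entries. For the nuclear norm, the same rule is applied to the singular values of $y^k$, so one singular value decomposition per iteration suffices.

**Example 2** The dependence of standard PDHG on $\|A\|$ is not an artefact of its analysis. Apply the method of Ref. 4 to basis pursuit from $(x^0,\lambda^0)=(0,0)$, with any $r,s$ satisfying $rs>\|A\|^2$. Its multiplier update is $\lambda^{k+1}=\lambda^k-(2e^{k+1}-e^k)/s$, where $e^k=Ax^k-b$.

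This is a proximal point method in the metric $H=\begin{pmatrix}rI&A^{\mathrm T}\\A&sI\end{pmatrix}$ [29], so the $H$-norms of its steps do not increase. The first squared norm is $\|b\|^2/s$. Completing the square bounds the squared norm of step $k$ below by $\|e^{k+1}\|^2/s$. Hence $\|e^k\|\le\|b\|$ and $\|\lambda^k\|\le3k\|b\|/s$.

Let $S$ be the support of $x^\natural$. Thresholding does not increase absolute values, so

$$\|x_S^k\|\le\frac{\|A_S\|}{r}\sum_{i<k}\|\lambda^i\|\le\frac{3k^2\|A_S\|^2}{2\|A\|^2}\|x^\natural\|.$$

Even relative error $1/2$ requires $k\ge\|A\|/(\sqrt3\|A_S\|)$. For Gaussian $A$ and $|S|\le m\le n$, this is of order $\sqrt{n/m}$ with high probability, however $r$ and $s$ are tuned.

## CONCLUSIONS

We have given two methods for (1) whose linear rates involve neither the ambient dimension nor $\|A\|$, and which do not need the optimal value. Under (A₁), the best deterministic dependence on the conic condition number is quadratic when the dimension is unrestricted. Under (A₂), and within the ranges of Theorems 2 and 4, every convex objective can be handled with the order of matrix products needed for a known subspace of the same statistical dimension.

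Two questions remain open. One is whether randomization can beat Theorem 3. The other is whether the rate of Theorem 2 can be obtained with bounded memory and a subproblem as simple as (4).
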